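# Logarithmic Minimax Rates and Sharp Constants for Gaussian Synthetic Control Models with Many Treated Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Song and Abadie (2025) fit sparse synthetic controls for $m$ treated units jointly. For a fixed donor panel, they state a bound of order $\sqrt{s/m}$ on the error of the Average Treatment Effect on the Treated (ATT), where $s$ counts the nonzero weights. We determine how far any estimator can improve such a bound. We condition on the $n$ donors and assume independent Gaussian errors of known variance, at most $k$ donors per unit, and unrestricted individual effects. If the donors' post-treatment outcomes lie outside the span of their pre-treatment outcomes, additional treated units eventually help only logarithmically. On growing, weakly correlated panels with $s^2/(mn)\to\infty$, we determine the minimax error asymptotically within a factor $2/\sqrt\pi<1.13$, and exactly at both ends of this range. On a fixed panel that identifies the weights, with $s=mk$, the rate is $(\log m)^{-1/2}$. An $\ell_1$ constraint improves it to $\log\log m/\log m$. Under further geometric conditions, nonnegative weights give $(\log m)^{-3/2}$, and simplex weights with $k\ge2$ give $(\log\log m/\log m)^2$.

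## 1 Introduction

The Synthetic Control method (Abadie et al., 2010) predicts the untreated outcome of a unit by a weighted combination of control units, or donors. Disaggregated data can contain thousands of treated units and more donors than periods. Shen, Song and Abadie (2025), henceforth SSA, study 2,674 treated counties with 438 donors and 147 pre-treatment periods. They write the $m$ synthetic controls as one sparse multivariate regression and fit it by the Multivariate Square-root Lasso. For a fixed donor panel, their Theorem 2 bounds the ATT error by a multiple of $\sqrt{s/m}$.

That bound does not tend to zero when every treated unit uses a donor, since then $s\ge m$. Can the ATT still be estimated consistently from a pre-treatment window of fixed length? Can the usual $m^{-1/2}$ rate be reached? In the Gaussian model of Section 3, the first answer is yes whenever the panel identifies the sparse weights. The second answer depends on an observable *imbalance* $d$, the distance from the donors' post-treatment outcomes to the span of their pre-treatment outcomes. When there are more donors than periods, $d$ is typically positive, and then the answer is no. We make three contributions.

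First, we prove a finite-sample lower bound for every estimator and every panel with $d>0$. When $s=mk$, it decreases only like $(\log m)^{-1/2}$, so no bias correction can restore a polynomial rate.

Second, we construct an estimator that nearly or exactly attains this bound on growing, weakly correlated panels (Assumption 5.1). There the minimax error is
$$
\frac{\sigma d\,s}{m\sqrt{\log\{s^2/(mn)\}}}
$$
times a factor whose limit points lie in $[\sqrt\pi/2,1]$. Both endpoints occur. Nonnegative weights reduce the error by a further factor of order $\log\{s^2/(mn)\}$.

Third, for a fixed panel we find the minimax rate under four common restrictions on the weights, subject to rank and convexity conditions on the donors. The four rates differ. The classical simplex constraint gives the fastest, and it is still logarithmic.

## 2 Related Work

**Synthetic Control with Many Treated Units.** SSA use unrestricted sparse weights and build on Molstad (2021). Their baselines include $\ell_1$-bounded weights (Chernozhukov et al., 2021) and simplex weights (Abadie and L'Hour, 2021). Our condition $d=0$ is a span condition of the kind imposed by Agarwal et al. (2020), and it permits exact balancing by time weights as in Arkhangelsky et al. (2021). We compare with the rate stated by SSA but use none of their bounds. The constant in their Assumption 5.2 is an infimum over a cone of a ratio with a linearly growing numerator and a quadratic denominator, so as written it cannot be positive.

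**Linear Functionals in Sparse Regression.** Cai and Guo (2017) and Xie and Huang (2026) study inference on a linear functional of one sparse regression. We ask what is gained by averaging over many regressions that share a design. Our estimator borrows sup-norm balancing from Athey et al. (2018), a pilot from Candès and Tao (2007), and a debiasing step from Zhang and Zhang (2014).

**Nonsmooth Functionals of Normal Means.** This literature is technically the closest. Moment matching and unbiased estimation of an approximating function go back to Lepski et al. (1999). For the average absolute mean of $N$ observations, Cai and Low (2011) obtain the rates $(\log N)^{-1/2}$ and, for bounded means, $\log\log N/\log N$, the latter with its sharp constant. Collier et al. (2020) treat sparse means, using the sample duplication that we also use. For a common null location, Cai and Jin (2010) use Fourier estimators, Kotekal and Gao (2024) find the logarithmic exponent $1/2$, and Carpentier et al. (2021) find $3/2$ under one-sided contamination.

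In our problem the target is linear, and the logarithm arises from the kernel of the donor matrix. We add a reduction valid for every design, an approximation scheme on unions of subspaces and faces, and sharp constants for unbounded weights.

## 3 Problem Setup

There are $m$ treated units, $n$ donors, $T_0$ pre-treatment periods and one post-treatment period. The donors' pre-treatment outcomes form $X\in\mathbb R^{T_0\times n}$, with nonzero columns $X_j$. Their post-treatment outcomes form $x\in\mathbb R^n$. We condition on $(X,x)$.

**Assumption 3.1** *(Model).* For $i=1,\dots,m$, we observe
$$
Y_i=X\theta_i+E_i\in\mathbb R^{T_0},\qquad Y_{i,T_0+1}=x^\top\theta_i+\delta_i+E_{i,T_0+1}.
$$
All error entries are independent $N(0,\sigma^2)$, $\sigma>0$ is known, and the effects $\delta_i$ are arbitrary.

**Assumption 3.2** *(Sparsity).* We have $\|\theta_i\|_0\le k$ for every $i$ and $\sum_i\|\theta_i\|_0\le s$, where $1\le k\le n$ and $k\le s\le mk$ are known.

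Assumption 3.1 is the regression model of SSA with particularly favorable errors. Our lower bounds therefore carry over to any larger family of error laws. Assumption 3.2 adds a per-unit bound to their total sparsity condition, because the effect on a unit with more than $T_0$ donors is generally not identified. Both assumptions hold throughout.

The ATT is $\delta=m^{-1}\sum_i\delta_i$. Let $\mathcal W$ be the set of weights satisfying Assumption 3.2. We also consider three subsets:

- $\mathcal W_+$, with nonnegative weights;
- $\mathcal W_1$, with $\|\theta_i\|_1\le1$ for all $i$;
- $\mathcal W_\triangle$, with each $\theta_i$ nonnegative and summing to one, and $s=mk$.

Fix $\alpha\in(0,1/2)$. The minimax error over a class $\mathcal C$ is
$$
\mathcal R(\mathcal C)=\inf\Big\{t:\ \text{some estimator }\widehat\delta\text{ has }\sup_{(\theta_i)\in\mathcal C,\ (\delta_i)\in\mathbb R^m}\mathbb P(|\widehat\delta-\delta|>t)\le\alpha\Big\}.
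$$
Estimators may be randomized.

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf e_j$ for a coordinate vector, and $\mathrm i$ for the imaginary unit. The letter $Z$ denotes a standard normal variable or vector. Put
$$
u_j=X_j/\|X_j\|,\qquad a_j=x_j/\|X_j\|,\qquad \beta_{ij}=\|X_j\|\theta_{ij}/\sigma .
$$
Let $U=(u_1,\dots,u_n)$, $G=U^\top U$, $\Lambda=\|G\|$ and $\mu=\max_{j\ne l}|G_{jl}|$. The imbalance is
$$
d=\min_{w\in\mathbb R^{T_0}}\|a-U^\top w\|_\infty=\max\{a^\top v:\ Uv=0,\ \|v\|_1\le1\},
$$
where the equality is linear programming duality. Fix optimizers $w$ and $v$, and let $r=a-U^\top w$. If $d>0$, then $\|v\|_1=1$ and $\|r\|_\infty=r^\top v=d$. Finally, let
$$
\rho=\frac{s^2}{mn},\qquad q=\min\{1,\Lambda\|v\|^2\},\qquad \rho_*=\frac{qs^2}{m}.
$$
When $d>0$, we have $1/n\le q\le1$.

## 4 Methodology

The counterfactual mean decomposes as
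$$
x^\top\theta_i=w^\top X\theta_i+\sigma r^\top\beta_i. \tag{1}
$$
The first term is estimated without bias by $w^\top Y_i$. If $d=0$, this gives an ATT estimator with standard deviation $\sigma\{(1+\|w\|^2)/m\}^{1/2}$. However, $d>0$ almost surely if $n>T_0$ and $x$ has a density given $X$.

For the second term, we accept a large variance for each unit in exchange for a small bias, because only the variance averages out. Suppose $\rho\ge e^2$, and let $\eta^2=1/\log\rho$ and $\tau^2=1+\eta^2$.

**Step 1.** Draw independent $Z_i\sim N(0,I_{T_0})$. Form the independent vectors $y_i'=Y_i/\sigma+\eta Z_i$ and $y_i''=Y_i/\sigma-Z_i/\eta$.

**Step 2.** With $\lambda=2\{(1+\eta^{-2})\log(mn)\}^{1/2}$, compute
$$
\widehat\beta_i\in\arg\min\{\|\beta\|_1:\|U^\top(y_i''-U\beta)\|_\infty\le\lambda\},\qquad
\widetilde\beta_i=\widehat\beta_i+U^\top(y_i'-U\widehat\beta_i).
$$

**Step 3.** Choose an entire function $f$, called the *bias profile*, and let $g(y)=\mathbb Ef(y+\mathrm i\tau Z)$. Report
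$$
\widehat\delta_f=\frac1m\sum_{i=1}^m\Big[Y_{i,T_0+1}-w^\top Y_i-\sigma\sum_{j=1}^nr_j\{\widetilde\beta_{ij}-g(\widetilde\beta_{ij})\}\Big]. \tag{2}
$$

A weight $\beta_{ij}$ contributes a bias of about $\sigma r_jf(\beta_{ij})/m$, so $f$ should be uniformly small. We also need $f(t)=t+O(t^3)$, so that pilot errors do not accumulate over the unused donors. The simplest choice is
$$
f(t)=\frac{\sin\omega t}{\omega},\qquad g(y)=e^{\omega^2\tau^2/2}\,\frac{\sin\omega y}{\omega}, \tag{3}
$$
with $\omega^2$ slightly below $\log\rho$. The sharp constant $\sqrt\pi/2$ is reached with a profile whose frequency increases away from zero (Lemma A.5).

## 5 Statistical Guarantees

We begin with a bound that places no restriction on the correlation among donors.

**Theorem 1** *(Lower Bound).* For every $\epsilon\in(0,1)$ there is $C=C(\epsilon,\alpha)$ such that, whenever $d>0$ and $\rho_*\ge C$,
$$
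\mathcal R(\mathcal W)\ge(1-\epsilon)\frac{\sigma ds}{m}\max\Big\{\frac{\sqrt\pi}{2\sqrt{\log\rho_*}},\ \frac1{\sqrt{\log(ks)}}\Big\}-\frac{C\sigma\|w\|}{\sqrt m},
$$
$$
\mathcal R(\mathcal W_+)\ge\frac{\sigma ds}{Cm(\log\rho_*)^{3/2}}-\frac{C\sigma\|w\|}{\sqrt m}.
$$

The proof constructs two populations of sparse weights whose means differ along the kernel vector $v$. Their ATTs differ, but their pre-treatment outcomes have the same mean and almost the same distribution.

To show that the constants are sharp, we consider a sequence of problems in which all dimensions may grow.

**Assumption 5.1.** For a fixed $K$, we have $\Lambda\le K$, $n\|v\|^2\le K$ and $1+\|w\|\le Kd\sqrt n$. Moreover, $k^2\le n$ and $k\mu\log^8(mn)\to0$.

Assumption 5.1 says that the donors are weakly correlated and that the imbalance is non-negligible and spread over many of them. Section 6 verifies it for autoregressive donors.

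**Theorem 2** *(Sharp ATT Estimation Error).* Suppose Assumption 5.1 holds and $\rho\to\infty$. Let $\mathcal B=\sigma ds/(m\sqrt{\log\rho})$. Then
$$
\frac{\sqrt\pi}2\le\liminf\frac{\mathcal R(\mathcal W)}{\mathcal B}\le\limsup\frac{\mathcal R(\mathcal W)}{\mathcal B}\le1,
$$
and
$$
\frac{\mathcal R(\mathcal W)}{\mathcal B}\to
\begin{cases}\sqrt\pi/2&\text{if }\log\rho/\log s\to0,\\ 1&\text{if }\log\rho/\log s\to1.\end{cases}
$$
Furthermore, $\mathcal R(\mathcal W_+)\asymp\mathcal B/\log\rho$. For every $\epsilon>0$, each upper bound is attained within a factor $1+\epsilon$ by (2) with a suitable profile.

Thus the elementary profile (3) is asymptotically within 13% of the best possible error. The first case includes $m=n$ and $s=mk$ with $k$ growing slowly. The second includes $s=mk$ with $\log n=o(\log m)$.

We next fix the donor panel and let $m$ grow, as SSA do when discussing their Theorem 2. The donors may now be strongly correlated.

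**Assumption 5.2.** We have $n\ge2k$, and any $2k$ columns of $X$ are linearly independent.

**Assumption 5.3.** For every set $S$ of $k$ donors, some linear function $h_S$ has $h_S(X_j)=0$ for $j\in S$ and $h_S(X_j)>0$ for $j\notin S$.

Assumption 5.2 is equivalent to identifiability of $k$-sparse weights. Assumption 5.3 says that any $k$ donors span a face of the cone generated by the panel. It is a neighborliness condition of the kind that makes nonnegative fits unique (Donoho and Tanner, 2005).

**Theorem 3** *(Fixed Donor Panel).* Fix $X,x,k,\sigma$, and suppose that Assumption 5.2 holds and $d>0$. Let $L=\log(20+s^2/m)$. Uniformly in $m$ and $s$,
$$
\mathcal R(\mathcal C)\asymp\frac1{\sqrt m}+\frac sm\,\psi(L),
$$
with constants depending on $X,x,k,\sigma,\alpha$, in each of the following cases.

| Class $\mathcal C$ | Further conditions | $\psi(L)$ |
|---|---|---|
| Unrestricted, $\mathcal W$ | none | $L^{-1/2}$ |
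| $\ell_1$-bounded, $\mathcal W_1$ | none | $(\log L)/L$ |
| Nonnegative, $\mathcal W_+$ | Assumption 5.3 | $L^{-3/2}$ |
| Simplex, $\mathcal W_\triangle$ | Assumption 5.3 (affine $h_S$ suffice); $k\ge2$; $x$ outside the span of $\mathbf 1$ and the rows of $X$ | $\{(\log L)/L\}^2$ |

Under these conditions the order $\sqrt{s/m}$ is optimal over $\mathcal W$ for bounded $s$, and it can be improved whenever $s\to\infty$. Consistency does not require $s/m\to0$. It holds with $T_0$ fixed, although no individual weight vector can then be estimated consistently.

## 6 Examples

**Autoregressive donors.** The following design is a centered version of the one simulated by SSA.

**Corollary 1.** Let the donors be independent, centered, stationary Gaussian AR(1) series with a common fixed coefficient in $(-1,1)$ and unit innovation variance. Suppose that $n/T_0$ converges to a limit in $(1,\infty)$ and $k\log^9(mn)=o(\sqrt{T_0})$. On events of probability tending to one, Assumption 5.1 holds and $d\asymp T_0^{-1/2}$. If also $s=mk$ and $mk^2/n\to\infty$, then on these events
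$$
\mathcal R(\mathcal W)\asymp\frac{\sigma k}{\sqrt{T_0}\,\log^{1/2}(mk^2/n)},\qquad
\mathcal R(\mathcal W_+)\asymp\frac{\sigma k}{\sqrt{T_0}\,\log^{3/2}(mk^2/n)}.
$$

The logarithmic regime therefore starts once $m$ is large compared with $n/k^2$. This can happen with fewer treated units than donors.

**Geometric growth.** Let $X_j=(1,t_j,\dots,t_j^{T_0-1})^\top$ and $x_j=t_j^{T_0}$, with distinct $t_j>0$ and $n>T_0>2k\ge4$. Vandermonde determinants give Assumption 5.2. They also show that $x$ is outside the row space of $X$, which contains $\mathbf 1$. Assumption 5.3 holds with $h_S(X_j)=\prod_{l\in S}(t_j-t_l)^2$. All four rates of Theorem 3 occur on this one panel.

## 7 Discussion

Some knowledge of the error law is necessary for the logarithmic gain. Let each $\beta_i$ be a sum of $k$ independent vectors equal to $\operatorname{sign}(v_j)\mathbf e_j$ with probability $|v_j|$, and let $\delta_i=-x^\top\theta_i$. The data have the same law as under zero weights, zero effects and the centered sub-Gaussian errors $\sigma U\beta_i+E_i$. The two ATTs differ by $\sigma kd+o_p(1)$. Hence, on a fixed panel with $d>0$ and $s=mk$, uniform consistency fails if such errors are allowed.

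Several questions remain open. We have not found the exact constant when $\log\rho/\log s$ has a limit strictly between zero and one. Our upper bounds use $\sigma$ and $s$, and Assumption 5.1 excludes strong common factors. The estimator in Theorem 3 enumerates all supports and serves to establish the rates. Finally, our risk is conditional on the donors. A risk that averages over random donors, with weights fixed beforehand, may be smaller.

## References

Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *J. Amer. Statist. Assoc.* 105, 493–505.

Abadie, A. and L'Hour, J. (2021). A penalized synthetic control estimator for disaggregated data. *J. Amer. Statist. Assoc.* 116, 1817–1834.

Agarwal, A., Shah, D. and Shen, D. (2020). Synthetic interventions. arXiv:2006.07691.

Arkhangelsky, D., Athey, S., Hirshberg, D., Imbens, G. and Wager, S. (2021). Synthetic difference-in-differences. *Amer. Econ. Rev.* 111, 4088–4118.

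Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. *J. R. Stat. Soc. B* 80, 597–623.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression. *Ann. Statist.* 45, 615–646.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38, 100–145.

Cai, T. T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35, 2313–2351.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49, 272–294.

Chernozhukov, V., Wüthrich, K. and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. *J. Amer. Statist. Assoc.* 116, 1849–1864.

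Collier, O., Comminges, L. and Tsybakov, A. (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli* 26, 1989–2020.

Donoho, D. and Tanner, J. (2005). Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci.* 102, 9446–9451.

Hardy, G. H. (1949). *Divergent Series*. Clarendon Press.

Kashin, B. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 334–351.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113, 221–253.

Molstad, A. (2021). New insights for the multivariate square-root lasso. arXiv:1909.05041.

Shen, Y., Song, R. and Abadie, A. (2025). Efficiently learning synthetic control models for high-dimensional disaggregated data. arXiv:2510.22828.

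Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression. arXiv:2605.21360.

Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76, 217–242.

---

# SUPPLEMENTARY MATERIAL

## A Proofs

We use the following additional notation.

- $c$ and $C$ are positive constants that may change from line to line.
- $\mathsf T_N$ is the Chebyshev polynomial of degree $N$. It satisfies $|\mathsf T_N(z)|\le(1+2|z|)^N$.
- $H_l$ is the Hermite polynomial with $\mathbb EH_l(Z)^2=l!$, and $\|h\|_\varphi^2=\mathbb E|h(Z)|^2$.
- $\mathcal L_z(y)=e^{zy-z^2/2}=\sum_lz^lH_l(y)/l!$. For complex $z$ and real $y$,

$$
\|\mathcal L_z\|_\varphi=e^{|z|^2/2},\qquad|\mathcal L_z(y)|=\mathcal L_{\operatorname{Re}z}(y)\,e^{(\operatorname{Im}z)^2/2}\le e^{y^2/2+(\operatorname{Im}z)^2/2}. \tag{4}
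$$

### A.1 Proof of Theorem 1

We first prove a more general bound, which reduces the problem to one dimension.

**Proposition A.1.** Let $d>0$. Let $\nu$ be a signed measure on $\mathbb R$ with $\nu(\mathbb R)=0$, and let $\bar\nu\ge|\nu|$ be a probability measure with finite second moment $M^2$. Put $\gamma=\int t\,\mathrm d\nu$ and, for any real $\gamma'$,
$$
R(y)=\int\mathcal L_t(y)\,\mathrm d\nu(t)-\gamma'y.
$$
For $\epsilon\in(0,1)$ there are $c,C$, depending only on $(\epsilon,\alpha)$, with the following property. Suppose $s\ge C$ and either

(a) $\rho_*\|R\|_\varphi^2\le c$, or

(b) $ks\,R(y)^2\le c\{\int\mathcal L_t(y)\,\mathrm d\bar\nu(t)\}^2$ for all $y$.

Then
$$
\mathcal R(\mathcal W)\ge\frac{\sigma ds}m\Big\{(1-\epsilon)\gamma-\frac{CM}{\sqrt s}\Big\}-\frac{C\sigma\|w\|}{\sqrt m}.
$$
This remains true if every $\beta_i$ is required to be a sum of at most $k$ vectors $t\mathbf e_j$ with $t\in\operatorname{supp}\bar\nu$.

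**Proof:** Let $p=(1-\epsilon)s/(mk)$. A draw from $\Pi_\pm$ is zero with probability $1-p$. Otherwise it equals $t\mathbf e_j$, where $j$ has probability $|v_j|$ and $t\sim\bar\nu\pm\operatorname{sign}(v_j)\nu$. Under the prior $\pm$, the $\beta_i$ are independent sums of $k$ independent draws, and $\delta_i=-x^\top\theta_i$. The post-treatment observations are then pure noise. By Chebyshev's inequality, Assumption 3.2 fails with prior probability at most $1/(\epsilon^2s)$.

For a single draw $b\sim\Pi_\pm$, let $\ell_\pm$ be the density of $Ub+Z$ relative to $N(0,I)$. Since $\sum_jv_ju_j=0$,
$$
\ell_+-\ell_-=2p\sum_jv_jR(u_j^\top y),\qquad
\ell_++\ell_-=2(1-p)+2p\sum_j|v_j|\int\mathcal L_t(u_j^\top y)\,\mathrm d\bar\nu(t).
$$
The squared Hellinger distance $H^2=\mathbb E(\sqrt{\ell_+}-\sqrt{\ell_-})^2$ is at most $\mathbb E\{(\ell_+-\ell_-)^2/(\ell_++\ell_-)\}$.

In case (a), the denominator is at least $2\epsilon$. Since $\mathbb ER(Z)=0$, Lemma A.3 and the triangle inequality give $H^2\le2p^2q\|R\|_\varphi^2/\epsilon$. In case (b), keeping only the second term of the denominator gives $H^2\le2pc/(ks)$.

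Adding an independent vector does not increase Hellinger distance. Replacing the $k$ draws one at a time therefore bounds the distance for one unit by $kH$. The squared distance for all units is at most $mk^2H^2\le2c/\epsilon$. Put $\alpha'=(1-2\alpha)/4$. For small $c$, the two laws of the data are within $\alpha'$ in total variation.

Let $A=m^{-1}\sum_ir^\top\beta_i$. Under the two priors, $A$ has means $A_0\pm kpd\gamma$ for a common $A_0$, and variance at most $sd^2M^2/m^2$. By (1),
$$
\delta=-\sigma A-w^\top\bar Y+w^\top\bar E,
$$
where bars denote averages over units. Suppose $\widehat\delta$ has error at most $t$ with probability at least $1-\alpha$ throughout the class. Except with probability $\alpha+\alpha'$, the statistic $-(\widehat\delta+w^\top\bar Y)/\sigma$ is then within
$$
t/\sigma+C\|w\|/\sqrt m+CdM\sqrt s/m
$$
of $A_0\pm kpd\gamma$. If this quantity were less than $kpd\gamma$, comparing the statistic with $A_0$ would give a test whose errors sum to at most $1-2\alpha'$. This contradicts the total variation bound. ∎

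**We now prove Theorem 1.** We apply the proposition three times. Each time, we complete $\bar\nu$ to a probability measure by adding mass at zero.

1. Take $\nu=\nu_A$ from Lemma A.1, with $\omega^2=(4/\pi)\log\rho_*$, and start from $\bar\nu=|\nu|$. Then $\rho_*\|R\|_\varphi^2\le C\omega^{-4}$, so (a) holds for large $\rho_*$. Here $\gamma=(1+o(1))/\omega$.
2. Take $\nu=(1-\epsilon)\nu_B$, with $\omega^2=\log(ks)$, and start from $\bar\nu=|\nu|+\epsilon N(0,\omega^2/2)$. The inequality in (b) holds with constant $C\epsilon^{-2}\omega^{-4}$. Here $\gamma=(1-\epsilon+o(1))/\omega$.
3. Take the measure on $[0,B]$ from Lemma A.2, with $D=\lceil2\log\rho_*\rceil$ and $B=\sqrt D/e$, and start from $\bar\nu=|\nu|$. Then $\|R\|_\varphi^2\le\rho_*^{-2}$, the weights are nonnegative, and $\gamma=D^{-3/2}/(2e)$.

Since $\rho_*\le s^2$ and $k\le s$, all three choices have $s\to\infty$ and $M/\gamma=O(\log^2s)=o(\sqrt s)$ as $\rho_*\to\infty$. Adjusting $\epsilon$ completes the proof. ∎

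### A.2 Proof of Theorem 2

**Lower bounds.** Assumption 5.1 gives $\rho\le\rho_*\le K^2\rho$ and
$$
\sigma(1+\|w\|)/\sqrt m\le K(\sigma ds/m)\,\rho^{-1/2}. \tag{5}
$$
The remainder in Theorem 1 is therefore negligible. Also $s/\rho\ge n/k\ge k$, so $\log(ks)\sim\log\rho$ when $\log\rho/\log s\to1$. All the lower bounds follow.

**A general upper bound.** Let $c(\log\rho)^{-3/2}\le b\le1$. Suppose that $f$ satisfies the hypothesis of Lemma A.4 and the following conditions.

- (P1) $|f(t)|\le b$ for all real $t$. For $\mathcal W_+$, this is needed only for $t\ge-b$.
- (P2) $|f(t)-t|\le C|t|^3/b^2$ for $|t|\le b$.
- (P3) The function $V(t)=\mathbb Eg(t+\tau Z)^2$ has $\sup_{|t|\le1}V(t)=o(\rho b^2)$ and $\sup_tV(t)=o(sb^2)$.

We show that $|\widehat\delta_f-\delta|\le(1+o(1))\sigma dsb/m$ with probability tending to one, uniformly over the class.

By a union bound, every $\beta_i$ is feasible in Step 2 with probability at least $1-2/(mn)$. Condition on $(y_i'')$ in this event. Put $h_i=\widehat\beta_i-\beta_i$ and $k_i=\|\beta_i\|_0$. Feasibility gives $\|Gh_i\|_\infty\le2\lambda$, and optimality gives $\|h_i\|_1\le2k_i\|h_i\|_\infty$. Hence
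$$
\|h_i\|_\infty\le2\lambda+2k\mu\|h_i\|_\infty,
$$
so eventually $\|h_i\|_\infty\le4\lambda$. The vector $\Delta_i=(I-G)h_i$ thus satisfies
$$
\|\Delta_i\|_\infty\le8k\mu\lambda,\qquad\|\Delta_i\|^2\le32K^2k_i\lambda^2.
$$
Since $\rho\le s\le mn$, we have $\lambda\le C\log(mn)$ and $k\mu(\lambda/b)^3\to0$. In particular, $\|\Delta_i\|_\infty=o(b)$.

Conditionally, the $\widetilde\beta_i$ are independent $N(\beta_i+\Delta_i,\tau^2G)$. By Lemma A.4, the variable $\widetilde\beta_{ij}-g(\widetilde\beta_{ij})-\beta_{ij}$ has mean $\Delta_{ij}-f(\beta_{ij}+\Delta_{ij})$. Using (P1) on the support of $\beta_i$ and (P2) off it,
$$
\sum_j|\Delta_{ij}-f(\beta_{ij}+\Delta_{ij})|\le k_i(b+\|\Delta_i\|_\infty)+Cb^{-2}\|\Delta_i\|_\infty\|\Delta_i\|^2\le(1+o(1))k_ib.
$$
Therefore $m^{-1}\sum_{i,j}r_j\{\widetilde\beta_{ij}-g(\widetilde\beta_{ij})-\beta_{ij}\}$ has mean at most $(1+o(1))dsb/m$ in absolute value. By Lemma A.3 and (P3), its variance is at most
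$$
\frac{2Kd^2}{m^2}\Big\{mn\Big(\tau^2+\sup_{|t|\le1}V(t)\Big)+s\sup_tV(t)\Big\}=o\{(dsb/m)^2\}.
$$
The remaining error in (2) is $\bar E_{T_0+1}-w^\top\bar E$, which is unconditionally negligible by (5). This proves the claim.

**Choice of profile.** The profile (3) with $\omega^2=(1-\epsilon)\log\rho$ has $b=1/\omega$ and $V\le e^{\omega^2\tau^2}\le e\rho^{1-\epsilon}$. This gives the upper constant $1$.

If $\log\rho=o(\log s)$, use Lemma A.5 with $L=\log\rho$. Since $\tau\to1$, Lemma A.4 gives $\sup_{|t|\le1}V\le C\rho^{1-2c}$ and $\sup_tV\le4\rho^{2C}=s^{o(1)}$. This gives the upper constant $\sqrt\pi/2$.

For $\mathcal W_+$, let $S(z)=\sin^2(\sqrt z)/z$ and
$$
f(z)=z\,[1-\{1-S(2z/b)\}^2]\,e^{-z^2/8}.
$$
We have $0\le S(t)\le\min(1,1/t)$ for $t>0$, and $1\le S<2$ on $[-2,0]$. This gives (P1), and $S(z)=1+O(z)$ gives (P2). From $|S(z)|\le e^{2\sqrt{|z|}}$ and Young's inequality,
$$
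|f(z)|\le3|z|\exp\{4\sqrt{2|z|/b}-\operatorname{Re}(z^2)/8\}\le C\exp\{C_1b^{-2/3}+(\operatorname{Im}z)^2/4\}.
$$
Taking $b=(4C_1/\log\rho)^{3/2}$ gives $V\le C\sqrt\rho$, so (P3) holds. ∎

### A.3 Proof of Theorem 3

**Lower bounds.** With known weights and a common effect, the problem is to estimate a normal mean from $m$ observations. Hence $\mathcal R(\mathcal C)\ge c/\sqrt m$. This settles the case of bounded $s^2/m$ and absorbs the remainder $C\sigma\|w\|/\sqrt m$. Otherwise $\rho_*\asymp s^2/m$ is large, and Theorem 1 covers $\mathcal W$ and $\mathcal W_+$.

For $\mathcal W_1$, use Lemma A.2 on $[-B,B]$ with $B=\min_j\|X_j\|/(k\sigma)$ and $D=\lceil2L/\log L\rceil$. The weights in Proposition A.1 then satisfy $\|\theta_i\|_1\le1$. Moreover, $\|R\|_\varphi^2\le e^{-(2+o(1))L}$, $\gamma=B/D$ and $M/\gamma=o(\sqrt s)$. The bound follows.

For $\mathcal W_\triangle$, subtract donor 1 from all outcomes. This gives the same model with donors $(X_j-X_1,x_j-x_1)_{j\ge2}$ and nonnegative weights of sum at most one. Its imbalance is positive because $x$ is outside the span of $\mathbf 1$ and the rows of $X$. Repeat the preceding argument for this panel, with sparsity levels $k-1$ and $m(k-1)$ and the measure on $[0,B]$. Now $\gamma=B/(2D^2)$.

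**Upper bounds.** By Assumption 5.2, $F(X\theta)=x^\top\theta$ defines a Lipschitz function on $\{X\theta:\|\theta\|_0\le k\}$. Extend it to a Lipschitz function on $\mathbb R^{T_0}$. List the sets of $k$ donors as $S_1,\dots,S_J$. Choose linear functions $F_l$ that agree with $F$ on the span of the donors in $S_l$.

For $\mathcal W$ and $\mathcal W_1$, let $p=2$ and let $h_l$ be the quadratic form giving the squared distance to that span. For $\mathcal W_+$ and $\mathcal W_\triangle$, let $p=1$ and $h_l=h_{S_l}$. For every admissible $y_0=X\theta$, all $h_l(y_0)$ are nonnegative, at least one is zero, and
$$
|F_l(y_0)-F(y_0)|\le Ch_l(y_0)^{1/p}. \tag{6}
$$
For $p=2$, this follows from the Lipschitz property. For $p=1$, the left side is at most $C\sum_{j\notin S_l}\theta_j\le Ch_l(y_0)$. In the bounded classes $\mathcal W_1$ and $\mathcal W_\triangle$, rescale $h_l$ so that $h_l(y_0)\le1$.

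For an integer $D\ge1$, define
$$
\kappa(t)=\frac{\sin^2(D\sqrt t)}{D^2t}\ \ \text{for }\mathcal W,\mathcal W_+,\qquad
\kappa(t)=\frac{1-\mathsf T_D(1-2t)}{2D^2t}\ \ \text{for }\mathcal W_1,\mathcal W_\triangle.
$$
The second equals $\sin^2(D\phi)/(D\sin\phi)^2$ at $t=\sin^2\phi$. Both have $\kappa(0)=1$ and $0\le\kappa(t)\le\min\{1,1/(D^2t)\}$ on the relevant range. Put
$$
\chi_l=\kappa(h_l)\prod_{l'<l}\{1-\kappa(h_{l'})\},\qquad P(z,u)=u+\sum_l\chi_l(z)\{F_l(z)-u\}.
$$
Since some $h_l(y_0)$ vanishes, $\sum_l\chi_l(y_0)=1$, and $P(y_0,u)$ does not depend on $u$. By (6), it differs from $F(y_0)$ by at most $CD^{-2/p}$. The difference is zero if $\theta=0$.

Given $Y\sim N(y_0,\sigma^2I)$, form the independent vectors $Y'=Y+\sigma Z$ and $Y''=Y-\sigma Z$. With another independent normal vector $Z'$, let
$$
\widehat F=\mathbb E\big[P\big(Y'+\mathrm i\sqrt2\sigma Z',F(Y'')\big)\mid Y',Y''\big].
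$$
This is real by symmetry. The first argument of $P$ is $z=y_0+\zeta$, where $\zeta$ is a circularly symmetric complex Gaussian vector independent of $Y''$. Since $P$ is entire in $z$, the mean value property gives $\mathbb E\widehat F=P(y_0,\cdot)$. Integrability and a variance bound follow by bounding the second moment of
$$
P(z,u)-F(y_0)=\Big\{1-\sum_l\chi_l(z)\Big\}\{u-F(y_0)\}+\sum_l\chi_l(z)\{F_l(z)-F(y_0)\} \tag{7}
$$
at $u=F(Y'')$. Note that $\mathbb E|u-F(y_0)|^2\le C$.

In the bounded classes, $y_0$ is bounded and $|\kappa(t)|\le\{C(1+|t|)\}^D$ for complex $t$. Gaussian moments then bound the variance by $(CD)^{CD}$.

In the unbounded classes, $(1+|t|)|\kappa(t)|\le2e^{2D|\operatorname{Im}\sqrt t|}$. The identity $2(\operatorname{Im}\sqrt t)^2=|t|-\operatorname{Re}t$ gives
$$
|\operatorname{Im}\sqrt{h_l(z)}|\le C\|\zeta\|^{p/2}.
$$
Also $h_l(y_0)\le2|h_l(z)|+C\|\zeta\|^p$, so (6) implies $|F_l(z)-F(y_0)|\le C(1+|h_l(z)|)(1+\|\zeta\|^2)$. Thus, uniformly in $y_0$, the modulus of (7) is at most
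$$
C\{1+\|\zeta\|^2+|u-F(y_0)|\}\exp(CD\|\zeta\|^{p/2}).
$$
By Young's inequality, the variance is at most $e^{CD^2}$ for $p=2$ and $e^{CD^{4/3}}$ for $p=1$.

Choose $D$ as the ceiling of a small multiple of $L^{1/2}$ for $\mathcal W$, of $L^{3/4}$ for $\mathcal W_+$, and of $L/\log L$ for the bounded classes. The variance is then at most $Ce^{L/2}$, and $D^{-2/p}\asymp\psi(L)$. At most $s$ units have nonzero weights. Hence $m^{-1}\sum_i(Y_{i,T_0+1}-\widehat F_i)$ has bias at most $C(s/m)\psi(L)$ and standard deviation at most
$$
Ce^{L/4}/\sqrt m\le Ce^{L/2}\psi(L)/\sqrt m\le C\{m^{-1/2}+(s/m)\psi(L)\}.
$$
Chebyshev's inequality completes the proof. ∎

### A.4 Proof of Corollary 1

The matrix $X$ equals $\Sigma^{1/2}$ times a standard Gaussian matrix, and the eigenvalues of $\Sigma$ are bounded away from zero and infinity. The following facts hold with probability tending to one.

- By Gaussian tail bounds, $\|X_j\|\asymp\sqrt{T_0}$ for all $j$, $\mu\le C\sqrt{\log n/T_0}$, and $\|x\|\le C\sqrt n$.
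- The $T_0$ singular values of the standard Gaussian matrix lie in $\sqrt n\pm(1+o(1))\sqrt{T_0}$ (Vershynin, 2010). Hence those of $X$ are of order $\sqrt n$, and $\Lambda\le C$.
- By Kashin's (1977) theorem, $\|z\|\le C\|z\|_1/\sqrt n$ throughout a uniformly random subspace whose codimension is proportional to $n$. The kernel of $X$ is such a subspace. The column norms are comparable, so $\|v\|\le C/\sqrt n$.
- The vector $x$ is a multiple of the last row of $X$ plus an independent $N(0,I_n)$ vector. Its distance from the row space is therefore at least $c\sqrt n$.

It follows that $d\le\|a\|\|v\|\le C/\sqrt n$ and $c\sqrt n\le\|x-X^\top w\|\le Cd\sqrt{nT_0}$. Thus $d\asymp T_0^{-1/2}$. Also $\|X^\top w\|\le C\sqrt n$, so $\|w\|\le C$. The condition on $k$ gives the rest of Assumption 5.1, and Theorem 2 applies. ∎

### A.5 Auxiliary Results

Part (B) of the first lemma is a damped form of M. Riesz's interpolation formula (see Boas, 1954). Part (A) replaces its constant frequency $\omega$ by the local frequency $(\omega^2+t^2)^{1/2}$.

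**Lemma A.1.** For $\omega\ge2$ there are signed measures $\nu_A$ and $\nu_B$, each satisfying
$$
\nu(\mathbb R)=0,\quad|\nu|(\mathbb R)\le1,\quad\int t^2\,\mathrm d|\nu|\le C\omega^2,\quad\Big|\omega\int t\,\mathrm d\nu-1\Big|\le Ce^{-\omega^2/3}.
$$
With $R(y)=\int\mathcal L_t(y)\,\mathrm d\nu(t)-y/\omega$, they satisfy, respectively,

(A) $\|R\|_\varphi\le C\omega^{-2}e^{-\pi\omega^2/8}$;

(B) $|R(y)|\le C\omega^{-2}e^{-\omega^2/2}\,\mathbb E\mathcal L_{\omega Z/\sqrt2}(y)$ for all $y$.

**Proof:** Write $\zeta=\xi+\mathrm i\eta$ and define
$$
\begin{aligned}
\text{(A)}\quad&z=\omega\sinh\zeta,&&\Phi=\omega^2(2\zeta+\sinh2\zeta)/4,&&|\eta|\le\pi/4;\\
\text{(B)}\quad&z=\omega\zeta,&&\Phi=\omega^2\zeta,&&|\eta|\le1.
\end{aligned}
$$
In case (A), $\operatorname{Im}\Phi=\omega^2(2\eta+\cosh2\xi\sin2\eta)/4$. In both cases $\operatorname{Im}\Phi$ has the sign of $\eta$, and
$$
|\operatorname{Im}\Phi|\ge(\operatorname{Im}z)^2/2,\qquad|\operatorname{Re}\Phi(\zeta)-\Phi(\xi)|\le|\operatorname{Im}\Phi|. \tag{8}
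$$
For (A), these follow from $2\sin^2\eta=1-\cos2\eta\le|\sin2\eta|$.

The function $\Phi$ is odd and increasing on $\mathbb R$. For $l\in\mathbb Z$, let $t_l=(l+\tfrac12)\pi$ and $\zeta_l=\Phi^{-1}(t_l)$. Let $\nu$ put mass $(-1)^le^{-\zeta_l^2}/t_l^2$ at $z(\zeta_l)$. This measure is antisymmetric, $\sum_lt_l^{-2}=1$, and $e^{-\xi^2}z(\xi)^2\le C\omega^2$. The first three properties follow.

Let $F(z)$ be $z$ or $\mathcal L_z(y)$, and set
$$
\mathcal K(\zeta)=\frac{e^{-\zeta^2}\Phi'(\zeta)}{\Phi(\zeta)^2\cos\Phi(\zeta)}.
$$
The poles of $\mathcal K$ in the strip are $0$ and the $\zeta_l$. The residue of $F(z)\mathcal K$ at zero is $F'(0)/\omega$, and the other residues sum to $-\int F\,\mathrm d\nu$.

Cut the strip at the vertical lines where $\Phi(\xi)=\pm N\pi$. The identity $|\cos(a+\mathrm ib)|^2=\cos^2a+\sinh^2b$ and (8) show that $|\cos\Phi|\ge1$ on these cuts. The same holds on the horizontal edges, where $|\operatorname{Im}\Phi|\ge2$. On the whole contour, therefore,
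$$
|\cos\Phi|\ge\max(1,\sinh|\operatorname{Im}\Phi|)\ge e^{|\operatorname{Im}\Phi|}/3.
$$
Moreover, $|\Phi'|/|\Phi|^2\le C\omega^{-2}$ on the edges and on distant cuts. Hence
$$
|\mathcal K|\le C\omega^{-2}e^{-\xi^2-|\operatorname{Im}\Phi|}
$$
there. By (4) and (8), the integrals over the cuts vanish as $N\to\infty$. We obtain
$$
\frac{F'(0)}\omega-\int F\,\mathrm d\nu=\frac1{2\pi\mathrm i}\int_{\text{edges}}F(z(\zeta))\,\mathcal K(\zeta)\,\mathrm d\zeta.
$$

On the edges, $|\operatorname{Im}\Phi|=\pi\omega^2/8+|z|^2/2$ in case (A), and $|\operatorname{Im}\Phi|=\omega^2$ in case (B). Taking $F(z)=z$ gives the fourth property. Now take $F(z)=\mathcal L_z(y)$. Minkowski's inequality and the first identity in (4) give (A). The second identity in (4), at $z=\omega\xi\pm\mathrm i\omega$, gives (B). ∎

**Lemma A.2.** Let $D\ge1$ be an integer and $0<B\le\sqrt{D/(2e)}$. There is a signed measure $\nu$ on $[-B,B]$ with first moment $\gamma=B/D$, and one on $[0,B]$ with $\gamma=B/(2D^2)$, such that $\nu(\mathbb R)=0$, $|\nu|(\mathbb R)\le1$ and
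$$
\Big\|\int\mathcal L_t\,\mathrm d\nu(t)-\gamma H_1\Big\|_\varphi^2\le(eB^2/D)^D.
$$

**Proof:** The inequalities of Bernstein and Markov give $\gamma|P'(0)|\le\sup|P|$ on the respective intervals, for polynomials of degree at most $D$. By the Hahn–Banach and Riesz representation theorems, some $\nu$ with $|\nu|(\mathbb R)\le1$ has $\int P\,\mathrm d\nu=\gamma P'(0)$ for all such $P$. The Hermite coefficients of degree at most $D$ then vanish. The squared norm is at most
$$
\sum_{l>D}B^{2l}/l!\le\sum_{l>D}(eB^2/D)^l\le(eB^2/D)^D.\qquad∎
$$

**Lemma A.3.** If $\xi\sim N(0,G)$, then $\operatorname{Var}\sum_jh_j(\xi_j)\le\Lambda\sum_j\operatorname{Var}h_j(\xi_j)$.

**Proof:** This is a standard consequence of the Hermite expansion. Let $c_l$ collect the normalized coefficients of degree $l$ of the $h_j$. The variance is $\sum_{l\ge1}c_l^\top G^{\circ l}c_l$, where $\circ$ is the entrywise product. By Schur's theorem, $\Lambda I-G^{\circ l}=(\Lambda I-G)\circ G^{\circ(l-1)}$ is positive semidefinite. ∎

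**Lemma A.4.** Let $f$ be entire and real on $\mathbb R$, with $|f(z)|\le Ae^{(\operatorname{Im}z)^2/4}$ for some $A$. If $\tau^2\le3/2$, then $g(y)=\mathbb Ef(y+\mathrm i\tau Z)$ is real, $|g|\le2A$, and
$$
\mathbb Eg(t+\tau Z)=f(t),\qquad\mathbb Eg(t+\tau Z)^2=\frac1\pi\int_{\mathbb C}|f(t+\tau z)|^2e^{-|z|^2}\,\mathrm d^2z.
$$

**Proof:** Symmetry shows that $g$ is real, and $\mathbb Ee^{\tau^2Z^2/4}\le2$ gives the bound. The first identity is the mean value property. Differentiating it gives $\mathbb E\{g(t+\tau Z)H_l(Z)\}=\tau^lf^{(l)}(t)$. By Parseval's identity, both sides of the second identity equal $\sum_l\tau^{2l}f^{(l)}(t)^2/l!$. ∎

**Lemma A.5.** For every $\epsilon_0>0$ there are $c,C>0$ with the following property. For all large $L$, some entire $f$, real on $\mathbb R$, satisfies (P1) and (P2) with $b=(1+\epsilon_0)\sqrt\pi/(2\sqrt L)$, and
$$
|f(z)|\le\min\big\{e^{(1/2-c)(L+|z|^2)},\ e^{CL+(\operatorname{Im}z)^2/4}\big\}.
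$$

**Proof:** *Step 1: a parabolic cylinder function.* For $\omega\ge2$, let $F$ be the odd solution of $F''+(\omega^2+z^2)F=0$ with $F'(0)=\omega$. The quantity $F(t)^2+F'(t)^2/(\omega^2+t^2)$ equals one at zero and is nonincreasing in $|t|$. Hence $|F|\le1$ on $\mathbb R$. We have $F(z)=\omega zI(z)/I(0)$, where
$$
I(z)=\int_{\mathbb R}W(z,u)\,\mathrm du,\qquad W(z,u)=\exp\{\tfrac{\mathrm i}2(z^2\tanh u+\omega^2u)\}\cosh^{-3/2}u.
$$
Indeed, $(\partial_z^2+\omega^2+z^2)(zW)=-2\mathrm iz\,\partial_uW$, which integrates to zero. The beta integral and Stirling's formula give
$$
I(0)=\sqrt2\,|\Gamma(\tfrac34+\mathrm i\omega^2/4)|^2/\Gamma(\tfrac32)\asymp\omega e^{-\pi\omega^2/4}.
$$
Bound $I$ on the shifted line $\operatorname{Im}u=\pi/4$, where $|\tanh u|=1$, and then on the real line. This gives, with an absolute constant $C$,
$$
|F(z)|\le C|z|e^{\pi\omega^2/8+|z|^2/2},\qquad|F(z)|\le C_\omega|z|e^{|\operatorname{Im}(z^2)|/2}. \tag{9}
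$$

*Step 2: reducing the growth.* We use Mittag-Leffler summation (Hardy, 1949). Write $F=\sum_lF_lz^l$. For $\vartheta>0$, Hankel's formula gives
$$
F_\vartheta(z):=\sum_l\frac{F_lz^l}{\Gamma(1+\vartheta l)}=\frac1{2\pi\mathrm i}\int F(zu^{-\vartheta})\,\frac{e^u}{u}\,\mathrm du.
$$
The contour consists of the unit circle and both sides of $(-\infty,-1]$, so $|u|\ge1$ and $|\arg u|\le\pi$ on it. Thus $F_\vartheta$ obeys the first bound in (9), with a larger absolute constant, and $|F_\vartheta(t)|\le C_\omega|t|e^{\pi\vartheta t^2}$ for real $t$. Also $F_\vartheta\to F$ locally uniformly as $\vartheta\to0$. By the coefficient formula for the order of an entire function, $F_\vartheta$ has order at most $1/(\tfrac12+\vartheta)<2$.

Fix a small $\epsilon<1/8$ and put $Q(z)=F_\vartheta(z)e^{-\epsilon z^2}/(1+\epsilon)$. Choose first $\omega$ large and then $\vartheta$ small, depending only on $\epsilon$. The preceding facts give $|Q|\le1$ on $\mathbb R$, $Q'(0)\ge(1-\epsilon)\omega$, and
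$$
1+2|Q(z)|\le\min\big\{e^{(1+\epsilon)\pi\omega^2/8+(1/2+2\epsilon)|z|^2},\ C_\epsilon e^{2\epsilon(\operatorname{Im}z)^2}\big\}. \tag{10}
$$

*Step 3: raising the frequency.* Let $N$ be the largest odd integer with $N(1+\epsilon)\pi\omega^2/8\le(\tfrac12-\epsilon)L$. Define
$$
P(z)=\mathsf T_N\big(Q\big(z\sqrt{(1-6\epsilon)/N}\big)\big),\qquad f=P/P'(0).
$$
Then $|P|\le1$ on $\mathbb R$. For large $L$,
$$
|P'(0)|=Q'(0)\sqrt{(1-6\epsilon)N}\ge(1-O(\epsilon))\sqrt{4L/\pi}.
$$
This gives (P1) when $\epsilon$ is small relative to $\epsilon_0$. The growth bounds follow, with $c=\epsilon$, from (10) and $(\tfrac12+2\epsilon)(1-6\epsilon)\le\tfrac12-\epsilon$.

Finally, $\mathsf T_N(y)=\pm\sin(N\arcsin y)$ for odd $N$, and $\arcsin Q(z)=Q'(0)z+O(z^3)$ because $Q$ is odd. Hence $P(t)=\sin\{P'(0)t+O(|t|^3)\}$ for $|t|\le1$. Since $P'(0)^2\asymp L$, we obtain $|f(t)-t|\le CL|t|^3$, which is (P2). ∎
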